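# Optimal Community Estimation for Community Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The community Bayes classifier splits $p$ features into $L$ communities that are independent within each of $K$ classes. For nonparanormal data, Le and Hastie proved that the communities can be recovered, given $L$, when a class-weighted correlation is at least $16\pi K\sqrt{n_{\max}\log p}$ for every pair inside a community. We determine how large this signal has to be. A one-pass estimator attains the minimax rate for any number of classes, without knowing $L$, and its guarantee extends to arbitrary distributions and nonmonotone dependence. For fixed $K$ we also find exact thresholds. The threshold is $(2+\sqrt2)\sqrt{n_{\max}\log L}$ when communities are many and $4\log p$ when the dimension is very large. Both are attained from ranks in polynomial time.

## 1 Introduction

Consider a classification problem with label $G\in\{1,\dots,K\}$, features $X=(X_1,\dots,X_p)$, and $n_k$ independent training observations from class $k$. Suppose the features fall into communities $\mathcal V_1,\dots,\mathcal V_L$ that are mutually independent given $G$. One can then fit a classifier to each community and combine the fits. This is the *community Bayes* model of Le and Hastie [1]. To use it, the partition must be learned from the data.

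Le and Hastie analyze this step for nonparanormal data [2]. That is, within class $k$, strictly increasing transformations of the features are jointly Gaussian with a nonsingular correlation matrix $\mathbf R^{(k)}$. Write $n_{\max}=\max_k n_k$ and
$$a_R=\min_l\min_{i,j\in\mathcal V_l}\tilde{\mathbf R}^0_{ij},\qquad \tilde{\mathbf R}^0_{ij}=\big\|(n_1\mathbf R^{(1)}_{ij},\dots,n_K\mathbf R^{(K)}_{ij})\big\|_2 .$$
Their Theorem 2 shows that linkage clustering of Spearman correlations, given $L$, is correct with probability at least $1-K/p^2$ if
$$a_R\ge16\pi K\sqrt{n_{\max}\log p}.\tag{1}$$

Condition (1) extends a one-class result of Tan et al. [3], which needs correlations of order $\sqrt{(\log p)/n}$. Broto et al. [4] and Lee and Gu [5] require only that the strongly correlated pairs connect each block, and [5] allows latent classes and ordinal data. However, those pairs must still exceed the largest estimation error among all $p^2$ entries. Bunea et al. [6] go below that level. They obtain the minimax separation $\sqrt{(\log p)/(nm)}+(\log p)/n$ for clusters of size at least $m$, but in a model whose covariances are constant on blocks. Ren et al. [7] pool evidence across classes with a chi-type statistic, one pair of features at a time.

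In this paper we keep the all-pairs signal of [1] and find its optimal size. Inside a community the correlations may have arbitrary signs and magnitudes, and both may change with the class. Community sizes are unrestricted. For an error probability $0<\delta\le1/4$, put
$$\nu=\Big(\sum_k n_k^2\Big)^{1/2},\qquad t=\log\frac L\delta,\qquad \psi=\log\frac p\delta+\sqrt{n_{\max}t}+\sqrt\nu\,t^{1/4}.\tag{2}$$
We show that a signal of order $\psi$ is sufficient (Theorem 1), and that it is necessary when $n_{\max}\ge\log(p/\delta)$ (Theorem 2). Thus the dimension enters only additively. Sufficiency needs neither $L$ nor the nonparanormal assumption. Theorem 3 gives the exact constants $2+\sqrt2$ and $4$ in the two main regimes.

Several ingredients come from elsewhere. We use the perceptron mistake bound [8], margin-based label queries [9], and the leader algorithm [10]. Giving more data to fewer candidates is familiar from best-arm identification [11, 12]. Sampling by exponential weights followed by a gradient step appears in [13]. Our lower bounds use a factor model as in [6] and the standard random-sign prior [14]. The constant $2+\sqrt2$ parallels the threshold for locating $L$ signals among $L^2$ Gaussian means [15].

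Section 2 describes the estimator and Section 3 establishes optimality. Section 4 works out examples, Section 5 concludes, and all proofs are in the Appendix.

## 2 The Cascade Estimator

We assume $n_k\ge4$ for all $k$. Smaller classes can be dropped, which lowers the signal by at most $3\sqrt K$.

For each feature $j$, choose a *contrast* $c_j(x,x')=-c_j(x',x)$ with values in the unit ball of a separable Hilbert space. With $X,X'$ drawn independently from class $k$, define
$$\mathbf T^{(k)}_{ij}=\big\|\mathbb E[c_i(X_i,X_i')\otimes c_j(X_j,X_j')]\big\|,\qquad \tilde{\mathbf T}_{ij}=\big\|(n_k\mathbf T^{(k)}_{ij})_k\big\|_2,\qquad a_T=\min_l\min_{i,j\in\mathcal V_l}\tilde{\mathbf T}_{ij}.$$
The minimum includes $i=j$. Two choices of contrast are of particular interest.

- For $c_j(x,x')=\operatorname{sign}(x-x')$, the quantity $\mathbf T^{(k)}_{ij}$ is the absolute value of Kendall's tau. For nonparanormal data it equals $\frac2\pi\arcsin|\mathbf R^{(k)}_{ij}|$, so $\frac2\pi a_R\le a_T\le a_R$.
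- For $c_j(x,x')=(\varphi(x)-\varphi(x'))/2$, with $\varphi$ the feature map of a Gaussian kernel, $4(\mathbf T^{(k)}_{ij})^2$ is the Hilbert–Schmidt independence criterion [16]. It vanishes only for independent features.

### 2.1 Main idea

Take $q_k$ disjoint quadruples of observations from class $k$. For feature $i$, quadruple $u$ gives two contrasts: $y_{ui}$ from its first two observations and $y'_{ui}$ from its last two. Let $\Phi_i$ be the block-diagonal matrix whose $k$th block is $(\langle y_{ui},y'_{vi}\rangle)_{u,v\le q_k}$. With the trace inner product,
$$w_{ij}:=\mathbb E\langle\Phi_i,\Phi_j\rangle=\sum_kq_k^2(\mathbf T^{(k)}_{ij})^2,\qquad\|\Phi_i\|_F\le\nu,\qquad\|\Phi_i\|_{op}\le n_{\max}.$$
Dependence of either sign, in any class, therefore adds to $w_{ij}$. We say that feature $i$ *matches* a block-diagonal template $U$ at level $x$ if
$$\langle\Phi_i,U\rangle>\sqrt{2x}\,\|U\|_F+x\|U\|_{op}.\tag{3}$$

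The estimator rests on three observations.

1. A feature matches a template built from another community with probability at most $e^{-x}$.
2. The matrices $\Phi_i$ of one community lie in a halfspace with margin of order $a_T$. A perceptron therefore recognizes all but at most $\nu$ of them, provided it is told the labels of those it fails to recognize.
3. Supplying these labels is a smaller problem of the same kind, and it can be solved with fresh data. After several reductions, so few features remain that pairwise comparisons are reliable.

### 2.2 Community estimation

The estimator is a sequence of layers. Each layer computes $\Phi_i$ from its own share of the data, and it either labels a feature or *passes* it to the next layer.

- A *leader layer* keeps $\Phi_j$ as a labeled template for every feature $j$ it has passed.
- A *pooling layer with burn-in $s$* keeps, for each label, the sum of $\Phi_j$ over the passed features with that label. The sum serves as a template once it has at least $s$ terms.

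Let $s_r=2^{2^r}$, and let $J\ge1$ be the largest integer with $s_J\le\nu$. The first layer is a pooling layer with burn-in $1$ and share $1/4$. Stages $r=J,\dots,1$ follow. Stage $r$ consists of a leader layer and then a pooling layer with burn-in $s_r$, each with share $2^{-r-2}$. The last layer is a leader layer with share $1/4$.

The shares sum to less than one, so we can give the layers disjoint subintervals of $[0,1)$ with these lengths. Form $Q_k=\lfloor n_k/4\rfloor$ quadruples in class $k$, and draw independent uniform variables $\tau_k\in[0,1)$. Quadruple $u\in\{0,\dots,Q_k-1\}$ goes to the layer, if any, whose interval contains $(u+\tau_k)/Q_k$. A layer with share $\epsilon$ then receives $q_k\in\{\lfloor\epsilon Q_k\rfloor,\lceil\epsilon Q_k\rceil\}$ quadruples, with $\mathbb Eq_k=\epsilon Q_k$, independently over $k$.

> **Algorithm 1: The cascade.** For $i=1,\dots,p$:
> 1. Send feature $i$ through the layers in order. If it is the $N$th arrival at a layer with share $\epsilon$, apply (3) with $x=3\log(N/(\epsilon\delta))$ to each template of that layer.
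> 2. At the first match, give $i$ the label of that template and send it no further. If every layer passes $i$, give it a new label.
> 3. Update the layers that passed $i$, using its label.

The algorithm runs in polynomial time. Once the contrasts are chosen, its only parameter is $\delta$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let the class distributions be arbitrary, with $X_{\mathcal V_1},\dots,X_{\mathcal V_L}$ mutually independent within each class. If $a_T\ge C\psi$, then Algorithm 1 returns the partition $\{\mathcal V_1,\dots,\mathcal V_L\}$ with probability at least $1-\delta$. For nonparanormal data and sign contrasts, $a_R\ge\frac\pi2C\psi$ suffices.*

*Proof.* See Appendix A.1. ∎

Since $a_R\le\nu\le\sqrt K\,n_{\max}$, condition (1) forces $n_{\max}\ge3\log p$. In that range, taking $\delta=p^{-2}$ gives
$$\psi=O\Big(\big(1+(K/\log p)^{1/4}\big)\sqrt{n_{\max}\log p}\Big).$$
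Up to an absolute constant, Theorem 1 therefore weakens (1) even at the error level $p^{-2}$. For consistency alone, $\delta$ may tend to zero slowly, and $\sqrt{n_{\max}\log p}$ is replaced by $\sqrt{n_{\max}\log(L/\delta)}$.

## 3 Optimality

Let $\mathcal P(a)$ be the set of nonparanormal models with exactly $L$ communities and $a_R\ge a$. Our lower bounds use only Gaussian members of $\mathcal P(a)$, and they apply to all estimators, including those that know $L$.

### 3.1 The minimax rate

**Theorem 2.** *Let $2\le L<p$ and $n_{\max}\ge\log(p/\delta)$. Every estimator returns a wrong partition with probability greater than $\delta$ under some model in $\mathcal P(\psi/40)$.*

*Proof.* See Appendix A.2. ∎

Hence all three terms of (2) are needed, for any $K$ and any imbalance between the classes.

### 3.2 Exact thresholds

**Theorem 3.** *Fix $K$ and $0<\gamma<1$. Let $p\to\infty$ with $\log p=o(\min_kn_k)$, and suppose one of the following holds.*

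*(i) $L\to\infty$, $p\ge2L$ and $\log p=o(\sqrt{n_{\max}\log L})$. In this case put $a^*=(2+\sqrt2)\sqrt{n_{\max}\log L}$.*

*(ii) $L\ge2$ and $\sqrt{n_{\max}\log(L\log n_{\max})}=o(\log p)$. In this case put $a^*=4\log p$.*

*Given $L$ and $\gamma$, a polynomial-time estimator using only within-class ranks has error probability tending to $0$, uniformly over $\mathcal P((1+\gamma)a^*)$. The worst-case error probability of every estimator over $\mathcal P((1-\gamma)a^*)$ tends to $1$.*

*Proof.* See Appendix A.3. ∎

We now describe the two estimators. Put $\eta=\gamma/10$. Split class $k$ into an *auxiliary part* of size $\lfloor\eta n_k\rfloor$ and a *main part* of size $m_k\ge(1-\eta)n_k$. On the main part, let $\hat Z_{ik}\in\mathbb R^{m_k}$ hold the normal scores of feature $i$: the observation of rank $r$ is replaced by the expected $r$th order statistic of $m_k$ standard normal variables.

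In case (i), run Algorithm 1 on the auxiliary part with sign contrasts and $\delta=1/L$, changing only the last layer. There, feature $i$ matches a previously passed feature $j$ if
$$S_{ij}:=\big\|(\langle\hat Z_{ik},\hat Z_{jk}\rangle)_k\big\|_2>(2+\eta)\sqrt{n_{\max}\log L}.\tag{4}$$

In case (ii), the cascade supplies labels to a second procedure. Let $H_i$ be block diagonal with blocks $\hat Z_{ik}\hat Z_{ik}^T-I$. Let $\mathcal K$ be the convex set of positive semidefinite matrices with these block sizes and Frobenius norm at most $1$.

> **Algorithm 2: Reweighted templates.** Every label $l$ starts with $U_l=0$.
> 1. Give feature $i$ the weight $\exp\big(-\frac12\max\{\eta\log p,\ \max_l\langle H_i,U_l\rangle\}\big)$.
> 2. If the weights sum to at most $p^{-\eta}$, or more than $L\nu^2$ updates have been made, assign each $i$ to a label maximizing $\langle H_i,U_l\rangle$ and stop.
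> 3. Draw a feature $i$ with probability proportional to its weight. If it is new, feed it to Algorithm 1, which runs on the auxiliary part with sign contrasts and $\delta=1/\log n_{\max}$.
> 4. With $l$ the label of $i$, replace $U_l$ by the projection of $U_l+H_i/\nu^2$ onto $\mathcal K$. Return to step 1.

## 4 Examples

The following examples are calculations from the theorems.

**Example 1: Few communities.** Take one class of size $n$, fix $L\ge2$, and let $p>L$. Suppose all latent correlations inside a community have absolute value at least $\rho$. If $\log p\le\sqrt n$, uniformly consistent recovery is possible exactly when $\rho\sqrt n\to\infty$, whatever the dimension. If $\log p\sim n^{3/4}$, the exact threshold is $\rho\sim4n^{-1/4}$, while (1) asks for about $16\pi n^{-1/8}$.

**Example 2: Many classes.** Take $K$ classes of size $m$. Suppose that, for every pair inside a community, the root mean square of its $K$ latent correlations is at least $\rho$. Condition (1) becomes $\rho\ge16\pi\sqrt{K(\log p)/m}$, which grows with $K$. For $m\ge\log(p/\delta)$, the optimal order is
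$$\frac{\log(p/\delta)}{m\sqrt K}+\sqrt{\frac t{mK}}+\frac{t^{1/4}}{\sqrt m\,K^{1/4}},$$
which decreases with $K$.

## 5 Conclusions

When every pair inside a community is dependent, the communities can be recovered well before all individual dependencies can be told apart from noise. We have found the minimax signal for this problem, given an estimator that attains it without distributional assumptions or knowledge of $L$, and obtained exact thresholds in two regimes. We have not optimized the constant in Theorem 1, and we do not determine the exact constant between the two regimes of Theorem 3.

## A Proofs

We write $|\cdot|$ for Euclidean and Hilbert norms. We use the Hoeffding, Bernstein, Chernoff and Gaussian concentration inequalities in their standard forms [17]. We also use the following fact [17, Section 2.4]: if $\log\mathbb Ee^{\lambda Y}\le\lambda^2V/(2(1-b\lambda))$ for $0<\lambda<1/b$, then $P(Y>\sqrt{2Vx}+bx)\le e^{-x}$.

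### A.1 Proof of Theorem 1

First fix a layer and its counts $q_k$. For a probability vector $\mu$ on the features, put
$$\Phi_\mu=\sum_j\mu_j\Phi_j,\qquad w(i,\mu)=\sum_j\mu_jw_{ij},\qquad\kappa^2=\sum_{i,j}\mu_i\mu_jw_{ij}.$$

**Lemma.** *Let $x\ge1$, and let $i,j,U,\mu$ be fixed.*

*(a) Inequality (3) holds with probability at most $e^{-x}$.*

*(b) With probability at least $1-2e^{-x}$, $\ \langle\Phi_i,\Phi_j\rangle\ge w_{ij}/2-6(\nu\sqrt x+n_{\max}x)$.*

*(c) Put $h=\sqrt{x\kappa}+x$ and $\Delta=C_1h(\sqrt\nu+h)$, where $C_1$ is a suitable absolute constant. With probability at least $1-7e^{-x}$,*
$$|\langle\Phi_i,\Phi_\mu\rangle-w(i,\mu)|\le w(i,\mu)/2+\Delta.$$

*Proof.* Let $\varepsilon,\varepsilon'$ be independent vectors of random signs, and let $B$ be a matrix with singular values $b_r$. Since $\cosh z\le e^{z^2/2}$, replacing each sign vector in turn by a standard Gaussian vector can only increase the moment generating function. Thus, for $0<\lambda<1/\|B\|_{op}$,
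$$\log\mathbb Ee^{\lambda\varepsilon^TB\varepsilon'}\le-\frac12\sum_r\log(1-\lambda^2b_r^2)\le\frac{\lambda^2\|B\|_F^2}{2(1-\lambda\|B\|_{op})}.\tag{5}$$

(a) The contrasts of feature $i$ are independent and symmetric. Hence $\langle\Phi_i,U\rangle$ has the law of $\varepsilon^TB\varepsilon'$, where $B$ is the entrywise product of $\Phi_i$ and $U$. Clearly $\|B\|_F\le\|U\|_F$. Also $\|B\|_{op}\le\|U\|_{op}$, because
$$\alpha^TB\alpha'=\sum_{u,v}U_{uv}\langle\alpha_uy_{ui},\alpha'_vy'_{vi}\rangle\le\|U\|_{op}|\alpha||\alpha'|.$$
Now apply (5) conditionally on $\Phi_i$.

For (b) and (c), put $z_u=(\sqrt{\mu_j}\,y_{ui}\otimes y_{uj})_j$, so that $|z_u|\le1$. Write the sum of the $z_u$ in class $k$ as $\theta_k+\xi_k$, where $\theta_k$ is its mean. Define $z'_u$ and $\xi'_k$ likewise from $y'$. Stacking the classes, we have $|\theta|^2=w(i,\mu)$ and
$$\langle\Phi_i,\Phi_\mu\rangle-w(i,\mu)=\langle\theta,\xi\rangle+\langle\theta,\xi'\rangle+\langle\xi,\xi'\rangle,\tag{6}$$
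where $\xi'$ is an independent copy of $\xi$.

(b) Let $\mu$ be the point mass at $j$. By Hoeffding's inequality, except with probability $e^{-x}$, the two linear terms in (6) sum to at least
$$-2\sqrt{xn_{\max}w_{ij}}\ge-w_{ij}/2-2n_{\max}x.$$
Symmetrizing $\xi$ and then $\xi'$ gives $\mathbb Ee^{-\lambda\langle\xi,\xi'\rangle}\le\mathbb Ee^{4\lambda\varepsilon^TB\varepsilon'}$, where $B$ is block diagonal with entries $\langle z_u,z'_v\rangle$. Here $\|B\|_F\le\nu$ and $\|B\|_{op}\le n_{\max}$. By (5), $\langle\xi,\xi'\rangle\ge-4(\nu\sqrt{2x}+n_{\max}x)$ except with probability $e^{-x}$. This proves (b).

(c) In class $k$, the squared Hilbert–Schmidt norm of $\mathbb E[z_u\otimes z_u]$ is
$$\mathbb E\langle z_u,z'_u\rangle^2\le\mathbb E\Big(\sum_j\mu_j\langle y_{uj},y'_{uj}\rangle\Big)^2=\sum_{j,j'}\mu_j\mu_{j'}(\mathbf T^{(k)}_{jj'})^2=:\sigma_k^2.$$
Note that $\sum_kq_k^2\sigma_k^2=\kappa^2$. For a stacked vector $v$, define $\|v\|_4=(\sum_k|v_k|^4)^{1/4}\le|v|$. By Cauchy–Schwarz,
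$$\operatorname{Var}\langle v,\xi\rangle\le\sum_kq_k\sigma_k|v_k|^2\le\kappa\|v\|_4^2.$$
Each independent summand of $\langle v,\xi\rangle$ is bounded by $2\|v\|_4$. Bernstein's inequality gives
$$P\big(|\langle v,\xi\rangle|>2h\|v\|_4\big)\le2e^{-x}.\tag{7}$$

We next bound $\|\xi\|_4$. The centered summands of $\xi_k$ have norm at most $2$ and second moment at most $1$. Therefore $\mathbb E|\xi_k|^4\le4q_k+3q_k(q_k-1)\le4q_k^2$, and $\mathbb E\|\xi\|_4\le\sqrt{2\nu}$.

Theorem 1.1(c) of Klein and Rio [18] concerns the supremum $Y$ of a countable family of sums of centered, $[-1,1]$-valued functions of independent variables. If every sum has variance at most $V$, then
$$P(Y\ge\mathbb EY+y)\le\exp\Big(-\frac{y^2}{4\mathbb EY+2V+3y}\Big).$$
The dual unit ball of $\|\cdot\|_4$ lies inside the Hilbert unit ball, so this applies to $Y=\|\xi\|_4/2$ with $V\le\kappa/4$. Hence $\|\xi\|_4=O(\sqrt\nu+h)$ except with probability $e^{-x}$.

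Apply (7) to each term of (6), conditioning on $\xi$ for the last one. With probability at least $1-7e^{-x}$, the absolute value of (6) is at most $4h\sqrt{w(i,\mu)}+O(h(\sqrt\nu+h))$. Since $4h\sqrt w\le w/2+8h^2$, part (c) follows. ∎

We now prove the theorem. Steps 1–4 use only
$$a_T\ge C\big(\log(p/\delta)+\sqrt\nu\big),\tag{8}$$
which holds because $t\ge1$. All implied constants are absolute and do not depend on $C\ge1$.

**Step 1: Every layer retains enough signal.** Consider a layer with share $\epsilon$. We claim that, except with probability $(\epsilon\delta)^3$, all $i,j$ in a common community satisfy
$$\epsilon^2\tilde{\mathbf T}_{ij}^2/400\le w_{ij}\le\tilde{\mathbf T}_{ij}^2.\tag{9}$$
The upper bound follows from $q_k\le n_k$. For the lower bound, put $A=\sum_k(\epsilon Q_k\mathbf T^{(k)}_{ij})^2$. Since $Q_k\ge n_k/7$, we have $A\ge\epsilon^2\tilde{\mathbf T}_{ij}^2/49$.

If the classes with $\epsilon Q_k\ge1$ contribute at least half of $A$, then $w_{ij}\ge A/8$. Otherwise consider the remaining classes, for which $q_k\in\{0,1\}$. Their contribution to $w_{ij}$ is a sum of independent $[0,1]$-valued variables with mean at least $A/2$. It is below $A/4$ with probability at most $e^{-A/16}\le\exp(-\epsilon^2a_T^2/784)$.

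Every share is at least $1/(4\log_2\nu)$, so $\epsilon^3\sqrt\nu$ is bounded below by a positive absolute constant. Also $a_T^2\ge C^2\sqrt\nu\log(p/\delta)$. For large $C$,
$$\epsilon^2a_T^2/784\ge3\epsilon^{-1}\log(p/\delta)\ge3\log(p/(\epsilon\delta)).$$
A union bound over pairs proves the claim. From now on we condition on an allocation for which (9) holds in all layers.

**Step 2: An ideal run.** In the *ideal run*, a layer tests each arrival only against templates of its own community, and it is told the true community of each feature it passes. The arrivals at a layer then depend only on the data of earlier layers. Given the arrivals, the templates of community $l$ depend only on the present layer's data for $\mathcal V_l$.

Call it a *false match* if an arrival in the ideal run satisfies (3) for a template of another community. Suppose there is no false match and the last layer passes only the first feature of each community. By induction on $i$, Algorithm 1 then agrees with the ideal run and labels every feature correctly.

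Condition on the arrivals at a layer. Let $M$ be their number, and put $x=3\log(M/(\epsilon\delta))$. This is the largest level the layer uses, and $x\ge2$. The $N$th arrival faces fewer than $N$ templates. By part (a) of the Lemma, a false match has probability at most
$$\sum_{N\ge1}(N-1)(\epsilon\delta/N)^3\le(\epsilon\delta)^3.$$

In a leader layer, apply (b) at level $x$ to all pairs of arrivals. If distinct features $i,j$ of one community are both passed, then $\langle\Phi_i,\Phi_j\rangle\le2(\nu\sqrt x+n_{\max}x)$. With (b) and (9), this gives
$$\tilde{\mathbf T}_{ij}^2\le6400\,\epsilon^{-2}(\nu\sqrt x+n_{\max}x).\tag{10}$$

In a pooling layer, we choose below at most one vector $\mu$ for each community. It is supported on that community's arrivals and does not depend on the layer's data. Apply (c) to each arrival $i$ of the community, and average the upper bound over $i\sim\mu$. This gives
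$$\langle\Phi_i,\Phi_\mu\rangle\ge w(i,\mu)/2-\Delta,\qquad\|\Phi_\mu\|_F^2\le3\kappa^2/2+\Delta.\tag{11}$$

These applications of (b) or (c) fail with probability at most $7M^2e^{-x}\le7(\epsilon\delta)^3$. Including Step 1, a layer contributes at most $9(\epsilon\delta)^3\le\epsilon\delta$ to the failure probability. The total is at most $\delta$, and the rest of the proof is deterministic.

**Step 3: The first layer passes at most $\nu$ features of each community.** Let $\mu$ minimize $\kappa^2$ over probability vectors on $\mathcal V_l$. The first-order condition gives $w(i,\mu)\ge\kappa^2$ for every $i\in\mathcal V_l$, and (9) gives $\kappa\ge a_T/80$. Here $x\le6\log(p/\delta)$. For large $C$, condition (8) implies
$$x\le\kappa/32,\qquad\sqrt\nu\le\kappa/16,\qquad\Delta\le\kappa^2/4.$$
By (11), $\langle\Phi_i,\Phi_\mu\rangle\ge\kappa^2/4$ and $\|\Phi_\mu\|_F\le2\kappa$. So the unit matrix $U^*=\Phi_\mu/\|\Phi_\mu\|_F$ satisfies $\langle\Phi_i,U^*\rangle\ge\kappa/8$ throughout $\mathcal V_l$.

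Let $U_m$ be the community's template after $m$ of its features have been passed, with $U_0=0$. Then $\|U_m\|_F\ge m\kappa/8$. The next passed feature has $\langle\Phi_i,U_m\rangle\le2x\|U_m\|_F$, so
$$\|U_{m+1}\|_F^2\le(\|U_m\|_F+2x)^2+\nu^2.$$
Induction gives $\|U_m\|_F\le2xm+\nu\sqrt m$. Hence $m\kappa/16\le\nu\sqrt m$, and $m\le256\nu^2/\kappa^2\le\nu$.

**Step 4: Only $O(t^{26})$ features of each community reach the last layer.** Consider stage $r$, and write $s=s_r\le\nu$ and $\ell=t+\log s$. Suppose that at most $s^2$ features of each community enter the stage, and that $s\ge C_2\ell^{13}$ for a large absolute constant $C_2$. We show that at most $s$ of each community leave it.

Both layers of the stage have $1/\epsilon=4\log_2s=O(\ell)$ and $x=O(\ell)$. By (10), distinct features of one community that reach the pooling layer satisfy $\tilde{\mathbf T}_{ij}^2=O(\nu\ell^3)$. If more than $s$ reach it, let $\mu$ be uniform on the first $s$. Then
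$$\kappa^2\le\nu^2/s+O(\nu\ell^3)=O(\nu^2\ell^3/s).$$
Put $\beta=\ell^{5/4}s^{-1/4}\le C_2^{-1/4}\ell^{-2}$. We have $x\kappa=O(\beta^2\nu)$ and $x=O(\beta\sqrt\nu)$. It follows that $h=O(\beta\sqrt\nu)$ and $\Delta=O(\beta\nu)$, and (11) gives $x\|\Phi_\mu\|_F=O(\beta\nu)$.

On the other hand, (8) and (9) give $w(i,\mu)\ge\epsilon^2\nu/400\ge c\nu/\ell^2$ for an absolute $c>0$. For large $C_2$, (11) therefore yields
$$\langle\Phi_i,\Phi_\mu\rangle>2x\|\Phi_\mu\|_F$$
for every arrival $i$ of this community. After burn-in its template is $s\Phi_\mu$. Every later arrival matches this template, which therefore never changes. Exactly $s$ features are passed.

There is an absolute $C_3>4$ such that $s\ge C_3t^{13}$ implies $s\ge C_2\ell^{13}$. By Step 3, at most $\nu<s_J^2$ features of each community enter stage $J$. Since $s_r=s_{r-1}^2$, we can iterate down to the first stage with $s_r<C_3t^{13}$, which exists because $s_1=4$. At most $C_3^2t^{26}$ features of each community reach that stage or any later layer.

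**Step 5: The last layer.** Here $\epsilon=1/4$ and $M\le C_3^2Lt^{26}$, so $x=O(t)$. If two features of one community were passed, (10) would give $a_T^2=O(\nu\sqrt t+n_{\max}t)$. This contradicts $a_T\ge C\psi$ for large $C$. By Step 2, the output is correct. ∎

### A.2 Proof of Theorem 2

Call $a$ *infeasible* if no estimator has error probability at most $\delta$ throughout $\mathcal P(a)$. Any value below an infeasible one is also infeasible. Note that $1\le t\le n_{\max}\le\nu$.

**A hidden link.** Split the features into nonempty groups $0,1,\dots,L$. In group $g$, put $X_j=(F_g+N_j)/\sqrt2$, where the factors $F_g$ are standard normal and the $N_j$ are independent standard normal noise. Under hypothesis $g\in\{1,\dots,L\}$, the factors $F_0$ and $F_g$ have correlation $\rho_k$ in class $k$, and all other pairs of factors are independent. For a nonzero vector $(\rho_k)$ there are $L$ communities, and $a_R=\frac12\|(n_k\rho_k)_k\|_2$.

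Let $P_g$ be the law of the sampled factors, possibly averaged over independent random signs of the $\rho_k$. Suppose an estimator has error at most $\delta$ in all these models. For some $g\ne1$, it outputs the $g$th partition with probability at most $\delta/(L-1)$ under hypothesis $1$, and with probability at least $3/4$ under hypothesis $g$. Data processing gives
$$\mathrm{KL}(P_g\|P_1)\ge\tfrac34\log\frac{L-1}\delta-\log2\ge t/6.\tag{12}$$
Under $P_g$, the factors $F_0$ and $F_1$ are independent. Hence
$$\mathrm{KL}(P_g\|P_1)=\sum_k\mathbb E_0[(\Lambda_k-1)\log\Lambda_k],$$
where $\Lambda_k$ is the likelihood ratio of the linked pair in class $k$ against independence, and $\mathbb E_0$ is expectation under independence.

First take $\rho^2=t/(16n_{\max})$ in a largest class and zero correlation elsewhere, with no random signs. The divergence is $n_{\max}\rho^2/(1-\rho^2)\le t/15$, contradicting (12). So $\frac18\sqrt{n_{\max}t}$ is infeasible.

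Next take $\rho_k=\pm\rho$ with random signs and $\rho^2=\sqrt t/(9\nu)\le1/9$. Put $\beta=\rho/(1-\rho^2)$. For a class of size $n$, with factor samples $f,f'\in\mathbb R^n$,
$$\Lambda=(1-\rho^2)^{-n/2}e^{-\rho\beta(|f|^2+|f'|^2)/2}\cosh(\beta\langle f,f'\rangle).$$
Gaussian integration gives
$$\mathbb E_0\Lambda^2=\tfrac12\big[(1-\rho^2)^{-n}+(1+\rho^2)^{-n}\big]=(1-\rho^4)^{-n/2}\cosh(n\operatorname{artanh}\rho^2).$$
Thus $\mathbb E_0\Lambda\log\Lambda\le\log\mathbb E_0\Lambda^2\le2n^2\rho^4$. Using $\log\cosh z\ge z^2/2-z^4/12$ and $\mathbb E_0\langle f,f'\rangle^4=3n(n+2)$, we also get
$$-\mathbb E_0\log\Lambda\le-\tfrac n2(\rho-\beta)^2+\tfrac14n(n+2)\beta^4\le2n^2\rho^4.$$
The divergence is at most $4\nu^2\rho^4=4t/81$, again contradicting (12). So $\frac16\sqrt\nu\,t^{1/4}$ is infeasible.

**Two factors.** If $\log p\le2t$, then $\log(p/\delta)\le3\sqrt{n_{\max}t}$, and no further construction is needed. Otherwise $p>16L^2\ge64$ and $\log(p/\delta)\le\frac32\log p$.

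Make $L-2$ features singletons, and place one known feature in each of two further communities. Assign the other $p-L$ features to these two communities independently and uniformly. In a largest class, put $X_j=\sqrt\rho\,F_g+\sqrt{1-\rho}\,N_j$ for features of community $g\in\{1,2\}$, with independent factors. In the other classes, make all features independent. Then $a_R\ge n_{\max}\rho$.

Reveal the factor samples $f_1,f_2$. The labels become independent two-point Gaussian testing problems, so the best conditional success probability is
$$(1-\pi_*)^{p-L},\qquad\pi_*=P\Big(N(0,1)>\tfrac12\sqrt{\rho/(1-\rho)}\,|f_1-f_2|\Big).\tag{13}$$
Take $\rho=(\log p)/(8n_{\max})\le1/8$. With probability at least $1/2$, $|f_1-f_2|^2\le4n_{\max}$. On this event, the bound $P(N(0,1)>y)\ge\frac14e^{-2y^2}$ gives $\pi_*\ge\frac14p^{-1/2}$. Then (13) is at most $e^{-\sqrt p/8}\le e^{-1}$. The error probability is at least $(1-e^{-1})/2>1/4$, so $\frac18\log p$ is infeasible.

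The three terms of $\psi$ are at most $24$, $8$ and $6$ times an infeasible value, respectively. Hence $\psi/40$ is infeasible. ∎

### A.3 Proof of Theorem 3

The estimates in the upper bounds are uniform over the model class.

**Normal scores.** Let $Z_{ik}\sim N(0,I_{m_k})$ be the standardized latent values of feature $i$ in the main part of class $k$. They have the same ranks as the observations. Ranks and order statistics are independent, so $\hat Z_{ik}$ is the conditional expectation of $Z_{ik}$ given its ranks. In particular $|\hat Z_{ik}|^2\le m_k$ and $\|H_i\|_F\le\nu$.

Put $D_{ik}=Z_{ik}-\hat Z_{ik}$. Then $\mathbb E|D_{ik}|^2$ is the sum of the variances of the order statistics. This is at most $m_k$ times the expected squared $2$-Wasserstein distance between the standard normal law and the empirical law of $m_k$ draws from it. Bobkov and Ledoux [19] show that this expectation is $O((\log\log m_k)/m_k)$. Sorting is $1$-Lipschitz, so Gaussian concentration gives
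$$P\big(|D_{ik}|>C_4\sqrt{\log\log m_k}+\sqrt{2x}\big)\le e^{-x}.\tag{14}$$
Because $\log p=o(m_k)$, it follows that, uniformly in $i$,
$$|D_{ik}|=o_P(\sqrt{m_k}),\qquad|Z_{ik}|^2=(1+o_P(1))m_k,\qquad\langle\hat Z_{ik},Z_{ik}\rangle=(1+o_P(1))m_k.\tag{15}$$

**Upper bound in case (i).** Put $b=\sqrt{n_{\max}\log L}$. The auxiliary part has signal at least a constant times $\eta b$, while $\log(pL)+\sqrt\nu=o(b)$. So (8) holds eventually, and Steps 1–4 of A.1 apply. With probability tending to one, there are no false matches before the last layer, and $O(\log^{26}L)$ features of each community reach it in the ideal run.

These arrivals are independent of the main part, and we condition on them. They form at most $L^{2+o(1)}$ pairs, of which at most $L^{1+o(1)}$ lie within a community.

For one class, suppressing the index $k$,
$$\langle\hat Z_i,\hat Z_j\rangle=\langle Z_i,Z_j\rangle-\langle Z_i,D_j\rangle-\langle D_i,Z_j\rangle+\langle D_i,D_j\rangle.$$
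By (14), uniformly over the arrivals, $|D_i|^2=O_P(\log L+\log\log n_{\max})=o_P(b)$. Given $Z_j$, the variable $\langle Z_i,D_j\rangle$ is normal with mean $\mathbf R_{ij}\langle Z_j,D_j\rangle$ and variance at most $|D_j|^2$. By (15) and a union bound, the last three terms are therefore $o_P(m|\mathbf R_{ij}|+b)$, uniformly over pairs of arrivals. Moreover,
$$\langle Z_i,Z_j\rangle=\mathbf R_{ij}|Z_i|^2+\sqrt{1-\mathbf R_{ij}^2}\,|Z_i|\,g\tag{16}$$
with $g$ standard normal. Combining the independent classes gives vectors $g_{ij}\sim N(0,I_K)$ such that
$$\Big|S_{ij}-\big\|(m_k\mathbf R^{(k)}_{ij})_k\big\|_2\Big|\le(1+o_P(1))\sqrt{n_{\max}}\,|g_{ij}|+o_P(\tilde{\mathbf R}^0_{ij}+b).$$

A union bound gives $S_{ij}\le(2+o_P(1))b$ for all pairs from different communities. For all pairs within a community, it gives
$$S_{ij}\ge(1-\eta-o_P(1))\tilde{\mathbf R}^0_{ij}-(\sqrt2+o_P(1))b.$$
Since $(1-\eta)(1+\gamma)\ge1+\gamma/2$, rule (4) decides every pair of arrivals correctly with probability tending to one. Step 2 of A.1 shows that the output is then correct.

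**Upper bound in case (ii).** The assumptions imply $\sqrt\nu=o(\log p)$ and $L\nu^2=p^{o(1)}$.

Consider Algorithm 2 with true labels supplied in step 3. The sequence of distinct features it draws is independent of the auxiliary part and has length $p^{o(1)}$. For this sequence and $\delta=1/\log n_{\max}$, the quantity (2) is $o(\log p)$, while the auxiliary signal is at least a constant times $\eta\log p$. By Theorem 1, the cascade supplies the true labels with probability tending to one. It therefore suffices to analyze the run with true labels.

*(a) Good templates exist.* Put $w_{ij}=\sum_km_k^2(\mathbf R^{(k)}_{ij})^2$. For community $l$, let $\mu$ minimize $\kappa^2=\sum_{i,j}\mu_i\mu_jw_{ij}$ over probability vectors on $\mathcal V_l$. As before, $w(i,\mu)\ge\kappa^2$ on $\mathcal V_l$. Also
$$\kappa\ge a_0:=4(1+\gamma/2)\log p.$$
Let $A$ have blocks $\sum_j\mu_j\hat Z_{jk}\hat Z_{jk}^T$. Put $U_l^*=A/\|A\|_F\in\mathcal K$, and $z_i^*=\langle H_i,U_l^*\rangle$ for $i\in\mathcal V_l$. We claim that, with probability tending to one,
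$$\sum_{i=1}^pe^{-z_i^*/2}\le p^{-2\eta}.\tag{17}$$

Take $q=2+\log L$. By (14) and standard Gaussian moment bounds, both $\sqrt{n_{\max}}\,|D_{jk}|$ and $\langle\hat Z_{jk},\hat Z_{j'k}\rangle-m_k\mathbf R^{(k)}_{jj'}$ have $L^q$ norm
$$O\big(\sqrt{n_{\max}(q+\log\log n_{\max})}\big)=o(\log p).$$
By Minkowski's inequality, their root mean squares under $\mu$ and $\mu\otimes\mu$ obey the same bound. Taking a maximum over communities costs a factor $L^{1/q}\le e$. Since $\|A\|_F^2=\sum_{j,j',k}\mu_j\mu_{j'}\langle\hat Z_{jk},\hat Z_{j'k}\rangle^2$, we obtain, uniformly in $l$,
$$\|A\|_F=(1+o_P(1))\kappa,\qquad n_{\max}\sum_{j,k}\mu_j|D_{jk}|^2=o_P(\kappa^2).\tag{18}$$

For $i\in\mathcal V_l$, put $v_i=(\sqrt{\mu_j}\langle\hat Z_{ik},Z_{jk}\rangle)_{j,k}$. Given $(Z_{ik})_k$, this vector is Gaussian. By (15), its conditional mean has norm at least $(1-o_P(1))\sqrt{w(i,\mu)}\ge(1-o_P(1))\kappa$. Its conditional covariance is block diagonal. The $k$th block is dominated by $m_k(\sqrt{\mu_j\mu_{j'}}\,\mathbf R^{(k)}_{jj'})_{j,j'}$, whose Frobenius norm is at most $\kappa$. Projecting onto the direction of the mean gives
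$$|v_i|\ge(1-o_P(1))\kappa-\sqrt\kappa\,|g_i|,$$
where each $g_i$ is standard normal. The $g_i$ need not be independent.

Let $\hat v_i$ be the same vector with $\hat Z_{jk}$ in place of $Z_{jk}$. By (18), $|\hat v_i-v_i|=o_P(\kappa)$ uniformly. Further, $\langle H_i,A\rangle=|\hat v_i|^2-\operatorname{tr}A$, and $\operatorname{tr}A\le Kn_{\max}=o(\kappa^2)$. With probability tending to one, $\max_i|g_i|\le\sqrt{3\log p}\le\frac{\sqrt3}2\sqrt{a_0}$. Hence, uniformly in $i$,
$$z_i^*\ge(1-o_P(1))(\sqrt\kappa-|g_i|)^2\ge(\sqrt{a_0}-|g_i|)^2-o_P(\log p).$$
Finally,
$$\mathbb Ee^{-(\sqrt{a_0}-|g_i|)^2/2}\le\sqrt2\,e^{-a_0/4}=\sqrt2\,p^{-1-\gamma/2}.$$
Since $2\eta<\gamma/2$, Markov's inequality proves (17).

*(b) Other communities rarely interfere.* For $i\in\mathcal V_l$, define the *private* score and weight
$$z_i=\max\{\eta\log p,\langle H_i,U_l\rangle\},\qquad\omega_i=e^{-z_i/2}.$$
Let each community generate its own sequence of templates, starting from $0$. It repeatedly draws one of its features in proportion to the private weights and applies step 4, using its own randomness. These sequences are independent across communities. We consider the first $\nu^2+1$ terms of each, which makes $p^{o(1)}$ templates in all.

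For fixed $U\in\mathcal K$ and $0<\lambda<1/2$, the map $y\mapsto e^{\lambda y^TUy}$ is convex. Let $Z_i$ stack the vectors $Z_{ik}$. Jensen's inequality and the bound on weighted chi-squares in the proof of [20, Lemma 1] give
$$\log\mathbb Ee^{\lambda\langle H_i,U\rangle}\le\log\mathbb Ee^{\lambda(Z_i^TUZ_i-\operatorname{tr}U)}\le\frac{\lambda^2}{1-2\lambda}.$$
For $z>1$, the choice $\lambda=(1-z^{-1/2})/2$ yields
$$P(\langle H_i,U\rangle\ge z)\le e^{-z/2+\sqrt z}.\tag{19}$$
Now let $U'$ be a given term of another community's sequence. Its law is invariant under permutations of the observations within classes. Such a permutation, chosen uniformly, turns any fixed value of $H_i$ into a fresh copy of $H_i$. So (19) holds for $\langle H_i,U'\rangle$ even conditionally on the data and the sequence of $i$'s own community.

At a given term of its community's sequence, call $i$ *beaten* if some such $U'$ has $\langle H_i,U'\rangle\ge z_i$. Since $\sqrt{z_i}\le\sqrt\nu=o(\log p)$, this has conditional probability at most $p^{o(1)}\omega_i$. Also $\omega_i\le p^{-\eta/2}$. By Markov's inequality and a union bound, with probability tending to one, the following hold at every term of every sequence under consideration:

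- **(P1)** Beaten features carry at most a fraction $p^{-\eta/4}$ of their community's private weight.
- **(P2)** If the community's total private weight is at most $2p^{-\eta}$, none of its features is beaten.

*(c) The run stops with the right answer.* Consider a private run that draws from all $p$ features using the private weights. It can be realized by choosing a community in proportion to its total private weight and advancing that community's sequence.

Suppose (17) holds and the total private weight exceeds $p^{-\eta}$. The drawn feature then has $z_i>z_i^*-1$ with probability at most $e^{1/2}p^{-\eta}$. Otherwise $\langle H_i,U_l^*-U_l\rangle\ge1$. Projection onto $\mathcal K$ does not increase the distance to $U_l^*$, so the update lowers $\|U_l-U_l^*\|_F^2$ by at least $2/\nu^2-1/\nu^2=1/\nu^2$. This squared distance starts at $1$. With probability tending to one, the private run therefore reaches total weight at most $p^{-\eta}$ after at most $\nu^2$ updates per community.

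At a common state, the weights of Algorithm 2 are no larger than the private weights, and they are equal for unbeaten features. Under (P1), the two sampling laws differ by at most $p^{-\eta/4}$ in total variation. Coupling the draws step by step, the two runs agree until Algorithm 2 stops, with probability $1-o(1)$. Its weights are the smaller ones, so it stops by the weight criterion within $L\nu^2$ updates.

At that time, (P1) bounds the total private weight by $2p^{-\eta}$, and (P2) shows that no feature is beaten. For large $p$, every private weight is also below $p^{-\eta/2}$, so $z_i=\langle H_i,U_l\rangle$ for $i\in\mathcal V_l$. Thus every feature's own template is its unique maximizer.

**Lower bound in case (i).** Write $n=n_{\max}$ and $\rho=(1-\gamma)a^*/n$, so that $\rho\to0$. Make the features independent outside one largest class. In that class, choose a uniformly random matching with $\lfloor L/2\rfloor$ edges on the first $L-1+\lfloor L/2\rfloor$ features. Matched pairs have correlation $\rho$, and unmatched features are singletons. The remaining features form one community with all correlations $1/2$. These models eventually belong to $\mathcal P((1-\gamma)a^*)$.

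Let $x_i\in\mathbb R^n$ be the data for feature $i$ in that class. The Bayes rule maximizes the likelihood. Equivalently, it maximizes the sum over the edges of the matching of
$$B_{ij}=\langle x_i,x_j\rangle-\tfrac\rho2(|x_i|^2+|x_j|^2-2n).$$
Among the features involved, $|x_i|^2=n+O_P(b)$ uniformly, so $B_{ij}=\langle x_i,x_j\rangle+o_P(b)$. The true edges are independent, and (16) shows that their smallest score is $n\rho-(\sqrt2+o_P(1))b$.

The singletons form $\Theta(L^2)$ pairs. By rotation invariance, the cosines $\langle x_i,x_j\rangle/(|x_i||x_j|)$ of these pairs are pairwise independent, with density proportional to $(1-r^2)^{(n-3)/2}$. For fixed $0<c<2$, each exceeds $cb/n$ with probability $L^{-c^2/2+o(1)}$. By Chebyshev's inequality, some pair of singletons has score at least $(2-o_P(1))b$.

Since $n\rho=(1-\gamma)(2+\sqrt2)b$, replacing the weakest true edge by this pair raises the likelihood with probability tending to one. The Bayes error therefore tends to one.

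**Lower bound in case (ii).** Use the two-factor model of A.2 with $\rho=4(1-\gamma)(\log p)/n_{\max}$, which tends to $0$. Since $|f_1-f_2|^2=(2+o_P(1))n_{\max}$, formula (13) has $\pi_*=p^{-(1-\gamma)+o_P(1)}$. As $L=p^{o(1)}$, the success probability $(1-\pi_*)^{p-L}$ tends to zero. ∎
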